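\documentclass[prl,twocolumn]{revtex4-2}
\usepackage{amsmath,amssymb,amsthm,braket}
\usepackage[colorlinks=true]{hyperref}

\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\negl}{\operatorname{negl}}
\newcommand{\Qc}{\underline{\mathcal{Q}}_{\leftrightarrow}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\calD}{\mathcal{D}}
\newcommand{\bbF}{\mathbb{F}}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\pp}{\mathsf{pp}}
\newcommand{\iO}{\mathsf{iO}}
\newcommand{\Open}{\mathsf{Open}}
\newcommand{\Ext}{\mathsf{Ext}}
\newcommand{\Hash}{\mathsf{Hash}}
\newcommand{\Samp}{\mathsf{Samp}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}

\begin{document}

\title{Computational superactivation by entanglement-breaking channels,\\
from obfuscation or a classical oracle}
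\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
An entanglement-breaking channel can be replaced by a measurement and a classical message, so it never adds to a two-way quantum capacity. We ask whether this remains true for the computational two-way quantum capacity when all channels have polynomial-size circuits. In two settings, it does not. First, assume quantum-secure indistinguishability obfuscation and learning with errors, and let protocols be efficient algorithms that receive the circuits of randomly drawn channels. We construct a channel from which no such protocol obtains a single ebit, and a second channel that is negligibly close to entanglement breaking. Together they transmit a linear number of qubits in one use. Second, relative to a classical oracle, superactivation occurs even for protocols that depend arbitrarily on the channels. There the helper is exactly entanglement breaking and the joint rate is nearly maximal. We also show, without assumptions, that no efficient channel activates a generalized dephasing channel of vanishing computational capacity.
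\end{abstract}

\maketitle

A quantum channel that is useless on its own may become useful next to another one. Smith and Yard found two channels of zero unassisted quantum capacity whose product has positive capacity~\cite{SY}, and an analogous effect under two-way classical communication was proposed in connection with bound entanglement~\cite{SST}. Entanglement-breaking channels cannot take part in such effects. Each of them is a measurement followed by a state preparation~\cite{HSR}, which sender and receiver can carry out themselves when classical communication is free.

Meyer \emph{et al.}\ recently introduced the computational two-way quantum capacity, in which the parties are limited to polynomially many gates and channel uses~\cite{Meyer}. Under a cryptographic assumption, they found an efficient dephasing channel whose computational capacity vanishes although its unbounded capacity is nearly maximal. We ask whether capacity that is inaccessible in this sense can be released by an entanglement-breaking channel. An inefficient helper could simply do the hard decoding, so we require the helper to have polynomial complexity. It then carries no entanglement, holds no secret, and performs no computation that either party could not perform locally.

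In this work, we show that such a channel can nevertheless superactivate the computational capacity. The reason is that an efficient circuit can dephase its input in a basis that no efficient party can find. We prove two versions of this statement. The first assumes quantum-secure indistinguishability obfuscation and learning with errors (LWE). It concerns protocols that are given the circuits of randomly drawn channels, and its helper is entanglement breaking up to a negligible error. The second holds relative to a classical oracle. It uses the non-uniform definition of Ref.~\cite{Meyer} and an exactly entanglement-breaking helper, and it raises the capacity from zero to nearly the full input size. We do not prove superactivation for non-uniform protocols without an oracle.

The closest earlier result known to us is due to Nehoran and Zhandry~\cite{NZ}. Relative to a quantum oracle, they give orthogonal states that can be cloned efficiently but cannot be sent efficiently by one classical message. Our results concern capacities, allow polynomially many rounds of interaction, and use a classical oracle or none. Entanglement that is computationally inaccessible, or locked by a secret key, is studied in Refs.~\cite{ABV,GY,Utsumi}. In our constructions, the protocol that unlocks it is public.
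\smallskip

{\bf Computational two-way quantum capacity.}
We follow the notation of Ref.~\cite{Meyer}, but count rates in qubits. A \emph{protocol} interleaves uses of a channel from Alice to Bob with local operations and classical communication (LOCC). It is \emph{efficient} if it has $\poly(n)$ gates and channel uses. Let $\mathcal{Q}_{\leftrightarrow}^{\epsilon}(\Phi^{[m]};G)$ be the number of qubits that can be sent with fidelity $1-\epsilon$ using $G$ gates and $m$ uses of $\Phi$. The computational two-way quantum capacity is
\begin{align}
\Qc(\Phi_n):\simeq\lim_{\epsilon\to0}\lim_{\ell\to\infty}\liminf_{k\to\infty}
\frac{\mathcal{Q}_{\leftrightarrow}^{\epsilon}(\Phi_n^{[n^k]};n^{k\ell})}{n^k},
\label{eq:capacity}
\end{align}
where $\simeq$ and $\gtrsim$ ignore negligible functions of $n$.

The \emph{ebit fidelity} $F$ of a protocol with a two-qubit output is the overlap of that output with an ebit. Separable outputs have $F\leq1/2$, while sending a qubit with error $\epsilon$ gives $F\geq1-\epsilon$. Suppose that every efficient protocol has $F\leq1/2+o(1)$. Then the numerator in Eq.~\eqref{eq:capacity} is zero for all $\epsilon<1/2$, all $k,\ell$ and all large $n$, so $\Qc(\Phi_n)\simeq0$.

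Equation~\eqref{eq:capacity} is non-uniform: the protocol may depend on the channel in any way, however hard it is to find. We also use the channel version of the description-aware model of Ref.~\cite{Utsumi}, which accounts for the cost of finding it.

\begin{definition}[Description-aware protocols]
An \emph{efficient ensemble} of channels is given by a polynomial-time algorithm that samples a string $\pp$, from which circuits for the channels are computed in polynomial time. A \emph{description-aware protocol} is an efficient protocol that is fixed before $\pp$ is drawn and in which both parties receive $\pp$ as input.
\end{definition}

{\bf Dephasing channels cannot be activated.}
The obvious candidates for activation are the channels $\calD_p[\rho]=\sum_xp(x)Z^x\rho Z^x$ of Ref.~\cite{Meyer}. They are ruled out by a dichotomy, whose first half is a converse to the pseudorandomness criterion used there.

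\begin{proposition}[Dichotomy for dephasing channels]\label{prop:dephasing}
Let $p_n$ be a distribution on $\{0,1\}^n$.
(a) If $p_n$ is computationally distinguishable from uniform, then for infinitely many $n$ an efficient code for $\calD_{p_n}$ has inverse-polynomial rate and exponentially small error.
(b) Otherwise, let $\Psi_n$ have polynomial complexity. Every efficient protocol that generates ebits from $\calD_{p_n}\otimes\Psi_n$ can be replaced by one that uses only $\Psi_n$, with the same rate and a negligible change in fidelity.
\end{proposition}

\begin{proof}
(a) A hybrid argument reduces to distinguishing a single sample. By Yao's argument~\cite{Yao}, some bit $x_i$ can then be predicted efficiently from $x_1,\dots,x_{i-1}$ with probability $1/2+\eta$, where $\eta\geq1/\poly(n)$ for infinitely many $n$. Alice sends $\ket{+}$ in the first $i-1$ positions. Bob reads off these bits and corrects qubit $i$ according to the prediction. What remains is a phase flip of probability $1/2-\eta$, independent across uses. A phase-flip repetition code of odd length at least $n/\eta^2$ has error at most $e^{-2n}$.

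(b) Given samples of $p_n$, one can efficiently run the protocol and project its output onto the target ebits. Replacing $p_n$ by the uniform distribution therefore changes the fidelity negligibly. Alice simulates the resulting complete dephasing by measuring and sending the outcome.
\end{proof}

{\bf The activation mechanism.}
We therefore use both bit and phase flips. Let $d=2^b$ and $\bbF=\bbF_{d}$. Identify $\bbF$ with $\{0,1\}^b$ through a self-dual basis $e_1,\dots,e_b$, so that $x\cdot z$ is the field trace of $xz$. For $v=(x,z)\in\bbF^2$, put $W_v=X^xZ^z$. Then $W_vW_{v'}=(-1)^{[v,v']}W_{v'}W_v$ with $[v,v']=x\cdot z'+x'\cdot z$. The Bell states are $\ket{\phi_v}=(\mathbb{I}\otimes W_v)\ket{\phi_0}$, where $\ket{\phi_0}$ consists of $b$ ebits.

For $c\in\bbF$, the line
\begin{align}
\Lambda_c=\{(x,cx):x\in\bbF\}
\end{align}
labels $d$ commuting Pauli operators. Applying a random one of them completely dephases the input in their joint eigenbasis. Hence a Pauli error that is uniform on a union of cosets of $\Lambda_c$ is entanglement breaking, and the corresponding mixture of Bell states is separable.

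Both of our constructions have the form
\begin{align}
\calE[\rho]&=\bbE\;W_v\rho W_v^\dagger\otimes|f\rangle\!\langle f|,\label{eq:E}\\
\Phi[\rho]&=\bbE\;(W_u\otimes Z^s)\rho(W_u\otimes Z^s)^\dagger\otimes|L\rangle\!\langle L|.\label{eq:Phi}
\end{align}
Here $u,v\in\bbF^2$ and $s\in\{0,1\}^n$ are drawn afresh in each use. The channel $\Phi$ acts on a header of $b$ qubits and on $n$ data qubits. The \emph{flag} $f$ is a classical string correlated with $v$, and the \emph{lock} $L$ is a classical string correlated with $(u,s)$.

\begin{lemma}[Activation]\label{lem:activation}
If $s$ can be computed efficiently from $(L,f,u+v)$, then one use each of $\Phi$ and $\calE$ transmits $n$ qubits efficiently.
\end{lemma}

\begin{proof}
Alice prepares $\ket{\phi_0}$. She sends one half through $\calE$, and the other half through $\Phi$ as the header of her data. Bob receives $\phi_{u+v}$ and measures it in the Bell basis. He computes $s$ and undoes $Z^s$.
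\end{proof}

We will arrange that $f$ determines $v$ only up to a line, so that $\calE$ is entanglement breaking. If Alice knew the slope of this line, she could replace $\calE$ by a measurement. The task is to hide the slope even though anyone can produce flags and try them on locks.
\smallskip

{\bf Superactivation from obfuscation.}
Our first result needs no oracle. The cryptographic assumptions are stated precisely in the end matter.

\begin{theorem}[Description-aware superactivation]\label{thm:plain}
Assume quantum-secure indistinguishability obfuscation and LWE. There is an efficient ensemble of pairs $(\Phi_n,\calE_n)$, with $4n$ and $3n$ input qubits, such that the following holds.

(i) For all but a negligible fraction of $\pp$, the channel $\calE_n$ is within negligible diamond distance of an entanglement-breaking channel.

(ii) Every description-aware protocol that uses only $\Phi_n$ has ebit fidelity at most $1/2+\negl(n)$ on average over $\pp$.

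(iii) For all but a negligible fraction of $\pp$, a fixed description-aware protocol sends $n$ qubits through one use of $\Phi_n\otimes\calE_n$ with negligible error and no classical communication.
\end{theorem}

\begin{proof}[Proof outline]
The flag is an encryption of $v$ that statistically loses everything except the coset $v+\Lambda_c$, for a hidden $c$. The lock is an obfuscated program that returns $s$ when its input is consistent with $u$. For the converse, we replace $\pp$ by an indistinguishable string for which flags determine $v$ completely. The lock can then recompute $u$ from its input, and $s$ as a quadratic function of $u$, so it only has to store a few commuting parities of $u$. The resulting channel has exponentially small negativity. The full proof is in the end matter.
\end{proof}

{\bf Nearly maximal superactivation.}
A non-uniform protocol for the channels of Theorem~\ref{thm:plain} could have the slope $c$ built in. To exclude this, we let every use of $\Phi$ select its own hidden lines from an exponentially large supply, which an oracle provides. The channels and both parties have the same access to this oracle, including queries in superposition. A query on $w$ wires counts as $w$ gates.

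\begin{theorem}[Superactivation relative to an oracle]\label{thm:oracle}
Let $b=b(n)$ satisfy $\log_2^2n\leq b\leq n$ for large $n$. Relative to some classical oracle, there are channels $\Phi_n$ and $\calE_n$ of polynomial complexity, with $n+b$ and $2b$ input qubits, such that $\calE_n$ is entanglement breaking and
\begin{align}
\Qc(\Phi_n)\simeq\Qc(\calE_n)\simeq0,\qquad\Qc(\Phi_n\otimes\calE_n)\gtrsim n.
\end{align}
Moreover, every protocol with at most $2^{b/20}$ gates and uses of $\Phi_n$ has ebit fidelity at most $1/2+o(1)$.
\end{theorem}

\begin{proof}[Proof outline]
The lock is a random hash of $u$, and the oracle inverts this hash along the line named by a flag. An efficient party never sees two points of one line, so it cannot tell the lines from single points. With points in place of lines, opening a lock requires guessing a Bell state by LOCC, which succeeds with probability at most $2^{-b}$. A moment bound extends this to all protocols at once. The full proof is in the end matter.
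\end{proof}

For $b=\lceil\log_2^2n\rceil$, the helper acts on polylogarithmically many qubits and the joint rate is within $3b$ of the total input size. In both theorems, $\calE_n$ has no efficient LOCC simulation in the respective model, since such a simulation would produce ebits from $\Phi_n$ alone.

The converse in Theorem~\ref{thm:oracle} could not come from computational smoothing, the method of Ref.~\cite{Meyer}. Suppose the Choi state of $\Phi_n$ were computationally indistinguishable from a separable state. Because $\calE_n$ is efficient, the joint protocol would then generate ebits from that separable state and an entanglement-breaking channel. Theorem~\ref{thm:plain} avoids this obstruction because its proof changes the descriptions of both channels together.
\smallskip

{\bf Outlook.}
In the two settings considered here, having a small circuit and being entanglement breaking does not make a channel a free operation. A computational resource theory has to ask for an efficient measure-and-prepare form instead. The main open question is whether the oracle in Theorem~\ref{thm:oracle} can be removed. It would also be useful to know whether Theorem~\ref{thm:plain} follows from LWE alone.

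\clearpage
\appendix
\section{End Matter}

{\bf Cryptographic tools.}
Indistinguishability, written $\approx_c$, is against polynomial-size quantum circuits. An indistinguishability obfuscator $\iO$ is an efficient randomized map on classical circuits that preserves their functionality exactly. It satisfies $\iO(C)\approx_c\iO(C')$ whenever $C$ and $C'$ have the same size and compute the same function. Every circuit below is padded to the largest size that it takes in the proof.

We use LWE, with subexponential modulus-to-noise ratio, only through three known consequences.

\emph{Lossy encryption}~\cite{Regev,PVW}. There are two indistinguishable kinds of public keys. An injective key comes with a secret key that, except with negligible probability over the keys, decrypts correctly for all messages and all coins. For a lossy key, the joint distribution of key and ciphertext is independent of the message up to negligible statistical distance.

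\emph{Dual-mode non-interactive proofs for NP}~\cite{PS,WWW}. There are two indistinguishable kinds of reference strings, and honest proofs are accepted except with negligible probability. In hiding mode, the joint distribution of reference string and proof is statistically close to one that depends only on the statement. In binding mode, except with negligible probability over the reference string, no false statement has an accepted proof.

\emph{Injective pseudorandom generators}~\cite{BPR,GKVW}. For each seed length $\nu$, one can sample a public pseudorandom generator $\mathsf G$ with at least $2\nu$ output bits that is injective except with negligible probability.

The next lemma is the hidden-trigger argument of Sahai and Waters~\cite{SW}.

\begin{lemma}[Hidden trigger]\label{lem:trigger}
Let $C_0,C_1,g$ be polynomial-size circuits, where $g$ takes values in $\{0,1\}^\nu\cup\{\bot\}$ and $\nu\geq n/10$. Let $C^t(\omega)=C_1(\omega)$ if $g(\omega)=t$, and $C^t(\omega)=C_0(\omega)$ otherwise. For uniform $t\in\{0,1\}^\nu$, we have $\iO(C^t)\approx_c\iO(C_0)$, even given any classical data independent of $t$.
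\end{lemma}

\begin{proof}
Replace the test $g(\omega)=t$ by $\mathsf G(g(\omega))=y$ with $y=\mathsf G(t)$. By injectivity, this does not change the function. Next replace $y$ by a uniform string. Except with probability $2^{-\nu}$, this string is outside the range of $\mathsf G$, and the circuit computes $C_0$.
\end{proof}

The second lemma is information-theoretic. It hides the data phases in parities of the number of singlets, an idea that comes from data hiding and private states~\cite{TDL,HHHO}. Until the end of the proof of Theorem~\ref{thm:plain}, let $b=3n$ and $\kappa=\lceil n/10\rceil$. For $M\in\bbF_2^{n\times b}$ and $a\in\bbF_2^n$, define
\begin{align}
q(x,z)=M(x\wedge z)+a,\label{eq:q}
\end{align}
where $\wedge$ is the bitwise product.

\begin{lemma}[Small negativity]\label{lem:negativity}
Let $V\subseteq\bbF^2$ be a random binary subspace that always has codimension $\kappa$ and contains some $\Lambda_c$. Let $M,a,u$ be uniform, and let $V,M,a,u$ be independent. Let $\Phi'$ apply $W_u\otimes Z^{q(u)}$ and output $M$, $a$ and the coset $K=u+V$. Every protocol with $m$ uses of $\Phi'$, efficient or not, has ebit fidelity at most $\frac12(1+2^{1-n/7})^m$.
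\end{lemma}

\begin{proof}
A Pauli channel with classical side information is simulated by teleportation through its Choi state $J$~\cite{BB}. Let $\Gamma$ denote partial transposition. The norm $\|\rho^\Gamma\|_1$ is multiplicative, does not increase under LOCC, and is at least twice the ebit fidelity of a two-qubit state $\rho$~\cite{VW}. It is therefore enough to show $\|J^\Gamma\|_1\leq1+2^{1-n/7}$.

Given the classical output, the Choi state is $\sum_{\chi\in\bbF_2^n}\Delta_\chi\otimes\delta_\chi$, where
\begin{align}
\Delta_\chi&=\frac1{|K|}\sum_{u\in K}(-1)^{\chi\cdot q(u)}\phi_u,\\
\delta_\chi&=2^{-n}\sum_{j\in\bbF_2^n}|j+\chi,j+\chi\rangle\!\langle j,j|.
\end{align}
We have $\|\delta_\chi^\Gamma\|_1=1$. Since $K$ is a union of cosets of $\Lambda_c$, the state $\Delta_0$ is separable and $\|\Delta_0^\Gamma\|_1=1$.

For $\chi\neq0$, let $S$ be the support of $M^T\chi$, and let $\Sigma_S$ swap Alice's and Bob's header qubits at the positions in $S$. For $u=(x,z)$, the vector $\ket{\phi_u}$ has eigenvalue $\prod_{i\in S}(-1)^{x_iz_i}$ under $\Sigma_S$, and eigenvalue $(-1)^{[t,u]}$ under $W_t\otimes W_t$. Let $V^\perp$ be the complement of $V$ with respect to $[\cdot,\cdot]$, so that $|V^\perp|=2^\kappa$. Expanding the indicator of $K$ in characters and using $|K|=d^22^{-\kappa}$ gives
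\begin{align}
\Delta_\chi=d^{-2}\sum_{t\in V^\perp}\pm\,\Sigma_S\,(W_t\otimes W_t).
\end{align}
Multiplication by a product unitary does not change the trace norm of a partial transpose. Also, $\|\Sigma_S^\Gamma\|_1=2^{|S|}4^{b-|S|}$. Hence $\|\Delta_\chi^\Gamma\|_1\leq2^{\kappa-|S|}$.

The vector $M^T\chi$ is uniform, so $\bbE\,2^{-|S|}=(3/4)^b$. Averaging over the classical output yields
\begin{align}
\|J^\Gamma\|_1\leq1+2^{n+\kappa}(3/4)^{3n}\leq1+2^{1-n/7},
\end{align}
because $\log_2(32/27)>1/10+1/7$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:plain}]
The flags combine Gilboa's multiplication protocol~\cite{Gilboa} with a consistency proof in the style of Naor and Yung~\cite{NY}. Switching between lossy and injective keys is also the basis of public-key pseudoentanglement~\cite{Bouland}.

\emph{Construction.} Draw $c=\sum_ic_ie_i\in\bbF$ uniformly. For each $i\leq b$, draw an injective key $pk_{i,c_i}$ with its secret key, and a lossy key $pk_{i,1-c_i}$. Draw a reference string in hiding mode.

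A flag for $v=(x,z)$ is produced as follows. Choose $r_1,\dots,r_b\in\bbF$ uniformly subject to $\sum_ir_i=z$. For every $i$ and $\beta\in\{0,1\}$, encrypt
\begin{align}
\mu_{i,\beta}=r_i+\beta e_ix\label{eq:shares}
\end{align}
under $pk_{i,\beta}$. The flag $f$ consists of these $2b$ ciphertexts and a proof that they encrypt messages of the form~\eqref{eq:shares}. Note that $\sum_i\mu_{i,c_i}=z+cx$.

Let $C(f,v')$, for $v'=(x',z')$, be the circuit that verifies the proof in $f$, decrypts the messages $\mu_{i,c_i}$, and accepts if the proof is valid and $\sum_i\mu_{i,c_i}=z'+cx'$. The string $\pp$ consists of the public keys, the reference string and $\tilde C=\iO(C)$.

The channel $\calE_n$ is Eq.~\eqref{eq:E} with uniform $v$ and a flag for $v$. The channel $\Phi_n$ is Eq.~\eqref{eq:Phi} with independent uniform $u,s$ and $L=\iO(P_{u,s})$, where
\begin{align}
P_{u,s}(f,w)=\begin{cases}s&\text{if $\tilde C(f,w+u)$ accepts},\\ \bot&\text{otherwise.}\end{cases}
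\end{align}
Both channels are implemented efficiently from $\pp$.

\emph{Part (iii).} By completeness and correct decryption, $L(f,u+v)=s$ except with negligible probability. Apply Markov's inequality over $\pp$ and Lemma~\ref{lem:activation}.

\emph{Part (i).} Fix $c$, and consider a flag jointly with the rest of the setup. Up to negligible statistical distance, its proof depends only on the statement, and its lossy ciphertexts do not depend on their messages. The remaining messages $\mu_{i,c_i}$ are uniform subject to having sum $z+cx$. Thus flags for $v$ and for $v+\lambda$ are statistically close for every $\lambda\in\Lambda_c$, on average over the setup.

Let $\calE_n'$ first apply $W_\lambda$ for uniform $\lambda\in\Lambda_c$, and then $\calE_n$. This channel is entanglement breaking. It differs from $\calE_n$ only in pairing the error $W_v$ with a flag for $v+\lambda$. The expected diamond distance between the two is therefore negligible, and Markov's inequality gives (i).

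\emph{Part (ii).} Consider a protocol with $m$ uses of $\Phi_n$, and draw the triples $(u,s,L)$ of all uses in advance. Running the protocol and projecting onto an ebit is a polynomial-size test on $\pp$ and these triples. Its acceptance probability is the average ebit fidelity. We change the distribution of its input in five indistinguishable steps.

1. Switch the reference string to binding mode, and all lossy keys to injective keys. This is possible because $C$ uses no secret key for the keys being switched. The public keys are now independent of $c$.

2. Set $\Ext(f)=\bot$ if the proof in $f$ is rejected. Otherwise decrypt all ciphertexts and set
\begin{align}
\Ext(f)=\Big(\frac{\mu_{1,0}+\mu_{1,1}}{e_1},\ \sum_i\mu_{i,0}\Big).
\end{align}
Except with negligible probability over the setup, every $f$ with an accepted proof decrypts to messages of the form~\eqref{eq:shares}. Then $C(f,v')$ accepts exactly when $\Ext(f)\neq\bot$ and $\Ext(f)+v'\in\Lambda_c$. Let $\tilde C$ be an obfuscation of this equivalent test.

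3. A vector $(x,z)$ lies in $\Lambda_c$ exactly when it is zero, or when $x\neq0$ and $z/x=c$. The slope $c$ is uniform and now occurs only in this comparison. By Lemma~\ref{lem:trigger}, we may let $\tilde C$ be an obfuscation of the test $\Ext(f)=v'$. In steps 1--3, the locks are generated from the current $\tilde C$ as in the construction.

4. For each use, draw $M$ uniformly and choose $a$ in Eq.~\eqref{eq:q} so that $q(u)=s$. Since $s$ is uniform, $M,a,u$ are uniform and independent. For a binary subspace $V$, define a circuit $P^V(f,w)$ as follows. It computes $u'=w+\Ext(f)$ and returns $q(u')$ if $\Ext(f)\neq\bot$ and $u'\in u+V$. Otherwise it returns $\bot$. After step 3, $P_{u,s}$ computes the same function as $P^{\{0\}}$, so we may take $L=\iO(P^{\{0\}})$.

5. For each use, enlarge $V$, as in Zhandry's subspace-hiding argument~\cite{ZhLight}. First pass from $\{0\}$ to $\Lambda_{c'}$ for a fresh uniform $c'$. This is Lemma~\ref{lem:trigger}, with $g$ computing the slope of $u'+u$ and $C_1$ returning $q(u')$. Then repeatedly adjoin a uniform nonzero class $t\in\bbF^2/V$, until $V$ has codimension $\kappa$. Each such step is Lemma~\ref{lem:trigger}, with $g$ computing the class of $u'+u$. The quotient has dimension greater than $\kappa$, so excluding $t=0$ costs at most $2^{-\kappa}$. After each step, we rewrite $P^V$ as a canonical circuit determined by $\Ext$, $M$, $a$ and the set $u+V$.

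There are polynomially many changes in total, so the fidelity changes negligibly. At the end, fix $\pp$ and the secret keys. Each lock is then generated from $(M,a,u+V)$ and independent coins, and the data phase is $q(u)$. Every channel use is thus a use of $\Phi'$ followed by an operation of Bob. Lemma~\ref{lem:negativity} bounds the fidelity by $1/2+\negl(n)$.
\end{proof}

{\bf Query tools.}
We use two standard facts about algorithms that make $Q$ quantum queries and are otherwise unbounded.

(A) Let two oracles $O,O'$ and the algorithm's input be jointly random. Suppose that, in the run with $O'$, measuring any one query finds a point where $O\neq O'$ with probability at most $\eta$. Then the two acceptance probabilities differ by at most $2Q\sqrt\eta$~\cite{BBBV}.

(B) Consider a random permutation of a set of size $N\geq R$, without access to its inverse. Consider also a function that assigns to each input an independent uniform entry of a list of $R$ independent uniform elements of the set. The two can be distinguished with advantage at most $O(Q^3/R)$~\cite{ZhColl}.

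\begin{proof}[Proof of Theorem~\ref{thm:oracle}]
\emph{Construction.} For every $n$ and every \emph{salt} $y\in\{0,1\}^b$, draw an independent table. It consists of the following independent objects:
\begin{itemize}
\item for each $f\in\bbF$, a line $K_f=\{(x,c_fx+a_f):x\in\bbF\}$ with uniform $c_f,a_f\in\bbF$;
\item a uniform permutation $\sigma$ of $\bbF^2$;
\item uniform functions $h:\bbF^2\to\{0,1\}^{6b}$ and $g:\bbF^2\to\{0,1\}^n$.
\end{itemize}
For each salt, the oracle answers three kinds of queries:
\begin{itemize}
\item $\Samp_y(r)$ computes $(f,x)=\sigma(r)$ and returns $f$ and the point $v=(x,c_fx+a_f)$;
\item $\Hash_y(u)$ returns $(h(u),g(u))$;
\item $\Open_y(l,f,w)$ returns the first $u$ with $h(u)=l$ and $w+u\in K_f$, or $\bot$ if there is none.
\end{itemize}

The channel $\Phi_n$ draws $y$ and $u$ uniformly and acts as in Eq.~\eqref{eq:Phi}, with $s=g(u)$ and $L=(y,h(u))$. The channel $\calE_n$ measures its first $b$ input qubits to obtain a salt $y$. It computes $(f,v)=\Samp_y(r)$ for uniform $r$, and acts on the other $b$ qubits as in Eq.~\eqref{eq:E}. Given $y$ and $f$, the error $v$ is exactly uniform on $K_f$, a coset of $\Lambda_{c_f}$. So $\calE_n$ is entanglement breaking for every oracle.

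\emph{Achievability.} The probability that $h$ fails to be injective for some salt is at most $2^b2^{4b}2^{-6b}=2^{-b}$. This is summable in $n$, so almost surely all these functions are injective for all large $n$. Then $\Open_y(h(u),f,u+v)=u$, and Bob obtains $s=g(u)$.

The parties run the protocol of Lemma~\ref{lem:activation} with a delay of one use. Bob reports the salt chosen by $\Phi_n$, and Alice feeds it to the next use of $\calE_n$ together with her retained half of $\phi_0$. Thus $m$ uses of $\Phi_n\otimes\calE_n$ transmit $(m-1)n$ qubits without error, using $m\poly(n)$ gates. This gives $\Qc(\Phi_n\otimes\calE_n)\gtrsim n$.

\emph{A fixed protocol.} Put $T=\lfloor2^{b/20}\rfloor$, which exceeds every polynomial for large $n$. Fix the tables of all other values of $n$. Fix a protocol with at most $T$ gates and $m\leq T$ uses of $\Phi_n$, and say that a run \emph{accepts} if its output passes the projection onto an ebit. Condition on the channel uses choosing distinct salts $y_1,\dots,y_m$, and fix the tables of all other salts arbitrarily. We claim that, on average over the $m$ remaining tables,
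\begin{align}
\Pr[\text{accept}]\leq\tfrac12+O(T^42^{-b/3})=\tfrac12+o(1),\label{eq:fresh}
\end{align}
with an absolute implied constant. We modify these $m$ tables in three steps.

1. Replace each $\sigma$ as in fact (B), with $R=\lceil2^{b/3}\rceil$. Only $\Samp$ depends on $\sigma$, and each of its queries needs two queries to $\sigma$. The total cost is $O(T^4/R)$. Now $\Samp_y$ returns entries of a list $(f_j,v_j)_{j\leq R}$ with $v_j\in K_{f_j}$.

2. Replace $\Open_y(l,f,w)$ by the following rule. Find the first $j$ with $f_j=f$, and return $w+v_j$ if $h(w+v_j)=l$. In all other cases return $\bot$.

Except with probability $O(TR^22^{-b})$, in each of the $m$ tables the $f_j$ are distinct and $h$ is injective. Condition on such lists and on the functions $\Samp_y$ and $\Hash_y$. Each $K_{f_j}$ is then a line through $v_j$ with uniform slope, and all other lines are uniform. The run with the new rule is independent of this remaining randomness.

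For a fixed query $(l,f,w)$, at most one $u$ has $h(u)=l$. The two rules differ only if $w+u\in K_f$ although $(f,w+u)$ is not in the list. This has probability at most $2^{-b}$. By fact (A), the replacement costs a further $O(T2^{-b/2})$.

3. Give both parties the lists and the functions $\Samp_{y_i}$. They can now answer $\Open_{y_i}$ themselves, so they make at most $2T$ queries to the functions $\Hash_{y_i}$ and need nothing else from these tables. Let $u_i$ be the header error of use $i$, and let $(l_i,s_i)=\Hash_{y_i}(u_i)$. Keep these values in the channels, but answer the parties' queries with functions $\Hash'_{y_i}$ that are resampled at the points $u_i$.

In this last experiment, all $u_i$, $l_i$, $s_i$ and the parties' oracles are independent. Every channel use therefore completely depolarizes its header and completely dephases its data. The output is separable, and it is accepted with probability at most $1/2$.

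To bound the cost of step 3, fix $i$, stop this experiment at one query, and measure that query. All uses other than $i$ are measure-and-prepare channels, as is the data part of use $i$. The header part of use $i$ is teleportation through $\phi_{u_i}$. The measured value is thus the outcome of a separable measurement $\{N_u\}$ on a uniformly random Bell state. A product state has overlap at most $1/d$ with a Bell state, so the outcome equals $u_i$ with probability
\begin{align}
\frac1{d^2}\sum_u\Tr[N_u\phi_u]\leq\frac1{d^3}\sum_u\Tr N_u\leq2^{-b}.
\end{align}
By a union bound over $i$ and fact (A), step 3 costs $O(T^{3/2}2^{-b/2})$. Adding the errors proves Eq.~\eqref{eq:fresh}.

\emph{All protocols at once.} We follow the moment method for salted oracles~\cite{CGLQ,GLLZ}. Let $F(O)$ be the ebit fidelity of the fixed protocol with oracle $O$, and fix $\delta>0$. We show that, for all $n$ beyond a threshold that does not depend on the protocol,
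\begin{align}
\bbE\,F^{j+1}\leq(\tfrac12+\delta)\,\bbE\,F^j\qquad(0\leq j<T^3).\label{eq:moments}
\end{align}
We may assume $\bbE\,F^j>0$. Purify $j$ independent runs and project onto all of them accepting. This gives a vector $\xi(O)$ with $\|\xi(O)\|^2=F(O)^j/\bbE\,F^j$ after normalization.

These runs make at most $2T^4$ queries, including those of the channels. Each query operator is a sum of terms that depend on one table each. The orthogonal (Efron--Stein) decomposition of $\xi$ with respect to the independent tables therefore has the form $\xi=\sum_{|S|\leq2T^4}\xi_S$, where $S$ ranges over sets of salts.

Let $Y$ be the tuple of salts in one further run, and let $F_Y(O)$ be its conditional acceptance probability. Let $\xi^Y$ be the average of $\xi$ over the tables in $Y$. This is the sum of those $\xi_S$ for which $S$ avoids $Y$. By orthogonality,
\begin{align}
\bbE_Y\bbE_O\|\xi-\xi^Y\|^2\leq2T^52^{-b},\qquad\bbE_O\|\xi^Y\|^2\leq1.
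\end{align}
The Cauchy--Schwarz inequality now gives
\begin{align}
\frac{\bbE\,F^{j+1}}{\bbE\,F^j}&=\bbE_Y\bbE_O\big[\|\xi\|^2F_Y\big]\nonumber\\
&\leq\bbE_Y\bbE_O\big[\|\xi^Y\|^2F_Y\big]+2\sqrt{2T^52^{-b}}.
\end{align}
The salts in $Y$ are distinct except with probability $T^22^{-b}$. The weight $\|\xi^Y\|^2$ does not depend on the tables in $Y$, so Eq.~\eqref{eq:fresh} bounds the first term by $1/2+o(1)$. The second term is $o(1)$. This proves Eq.~\eqref{eq:moments}.

Markov's inequality for the moment of order $T^3$ yields
\begin{align}
\Pr_O\big[F\geq\tfrac12+2\delta\big]\leq\Big(\frac{1+2\delta}{1+4\delta}\Big)^{T^3}.
\end{align}
Approximating each two-qubit gate to accuracy $\delta/(2T)$ changes $F$ by at most $\delta$, for every oracle. This leaves $2^{T\poly(n)}\leq2^{T^2}$ protocols to consider. By a union bound, the probability that some protocol has $F\geq1/2+3\delta$ is summable in $n$.

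Apply the Borel--Cantelli lemma for a sequence $\delta\to0$. For almost every oracle, all protocols with at most $T$ gates and uses of $\Phi_n$ have $F\leq1/2+o(1)$, and hence $\Qc(\Phi_n)\simeq0$. Achievability also holds almost surely, so some oracle has both properties.
\end{proof}

\end{document}
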